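# Sufficient Provenance Sets for Arbitrarily Derived Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can inherit from many others through fine-tuning, merging and distillation, and an auditor would like to name all of them and nothing else. Existing provenance sets do this asymptotically, by assuming that the sources stand out as the candidates closest to the target. A sibling model or an evasive developer defeats that assumption. We remove it, and assume only that each candidate has training randomness of known law that does not affect models not derived from it. We construct a randomized *Sufficient Provenance Set* (SPS) with two finite-sample guarantees that hold for every derivation. Its expected number of false inclusions is at most $\alpha$, and no test in a prespecified library finds strong evidence against any group of omitted candidates. If the target was built from $k$ of $M$ candidates by a recipe of description length $\ell$, the omitted sources therefore carry at most $\ell+k\log(3kM/\alpha)+O(1)$ nats of information about it, whatever the number of queries or the lineage depth. We prove a matching lower bound: a developer can hide $\ell+(1-o(1))k\log(kM/\alpha)$ nats from any auditor that controls false inclusions.

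## 1 Introduction

Model provenance asks which existing models a target model was derived from. Tests with error control are available for one suspected source (Nikolic et al., 2025; Zhu et al., 2025; Kuditipudi et al., 2025). Qiu et al. (2026) posed the set-valued problem of returning a small set that contains every source. Their Model Provenance Set (MPS) repeatedly extracts the candidate closest to the target, and covers the sources asymptotically under a separability assumption.

However, separability is a property of the derivation, which is chosen by the party under audit. It can fail without an adversary: in Table 4 of Qiu et al. (2026), coverage drops to 0.27 when all negative candidates belong to the target's family. A target can also depend strongly on a group of sources while being independent of each member. Testing groups detects this, but a rejected group may contain innocent members. It has thus remained unclear what a provenance set can promise when the derivation is unrestricted.

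In this paper, we answer that question. We ask that the reported set contain only sources and be *sufficient*: retraining all unreported sources should leave the target almost as likely as it was. Our main tool converts evidence against groups into accusations of individuals. We sample a history of inclusions and releases, with weights that charge each false inclusion to the history that releases it.

Our contributions are as follows.

1. **Guarantees for every derivation.** SPS makes at most $\alpha$ false inclusions in expectation and leaves no group with strong residual evidence (Theorems 3.1 and 3.2). It needs neither separability, independent prompts, nor a bound on the number of sources.
2. **The limit of concealment.** The information that can remain in unreported sources is $\ell+(1+o(1))k\log(kM/\alpha)$ in the minimax sense, and SPS attains this value (Theorems 3.3 and 4.1).
3. **Coverage without separability.** SPS covers every sufficiently influential source, even when the derivation is only approximately modelled (Theorem 3.4). For every short recipe with few sources in a homogeneous pool, it recovers the source set at the first-order threshold below which no small covering set exists (Theorem 4.2).

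## 2 Problem Formulation

We first describe what the auditor observes (Section 2.1) and then define sufficiency (Section 2.2). Earlier work is reviewed in Appendix A. Logarithms are natural, and $\alpha,\beta\in(0,1)$.

### 2.1 Sources and their randomness

Index the candidates by $[M]$. As in Qiu et al. (2026), the *source set* $\mathcal M^*\subseteq[M]$ consists of the ancestors of the target at every depth. The auditor observes the target through a random variable $Y$, such as its weights or its table of responses. For each candidate $i$, the auditor also observes a *seed* $Z_i$. It takes values in a finite set on which a law $\nu_i$ of full support is given. Write $\nu=\bigotimes_i\nu_i$.

**Assumption 2.1 (Seeds of non-sources).** *For every $i\notin\mathcal M^*$, the seed $Z_i$ has law $\nu_i$ and is independent of $(Y,Z_{-i})$.*

Nothing is assumed about how $Y$ depends on the sources. The assumption holds in each of the following settings.

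**Recorded randomness.** Let $Z_i$ be the independently drawn data order, initialization or watermark key used in making candidate $i$. Candidates may descend from one another in any way. The target is a randomized function of its ancestors, and they do not involve the seed of a non-source.

**A modelled lineage graph.** Suppose the finite-valued candidates $X_i$ are drawn from known laws $P_i(\cdot\mid X_{\mathrm{pa}(i)})$ on a directed acyclic graph. Suppose $Y$ is a randomized function of $X_{\mathcal M^*}$. Represent $X_i$ as $Z_i(X_{\mathrm{pa}(i)})$, where the table $Z_i$ has independent entries $Z_i(u)\sim P_i(\cdot\mid u)$. The auditor sees one entry of each table and samples the others, which reproduces the joint law of $(Y,Z)$. Since $\mathcal M^*$ is closed under taking parents, $X_{\mathcal M^*}$ is a function of $Z_{\mathcal M^*}$.

**An exchangeable pool of unknown law.** Pair the candidates, for example within families. For each pair without a source, suppose that swapping its members' responses on any set of prompts preserves the joint law of all responses. This is a joint, within-pair form of the exchangeability assumed for MPS. Put the unordered response pairs into $Y$. Let the seed of a pair record which member gave which response, with a fair coin at ties. Swap invariance gives Assumption 2.1 with uniform $\nu_i$ and with pairs as the units. Reporting no false pair then means reporting at most $2|\mathcal M^*|$ models. No reference models are needed.

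### 2.2 Sufficient provenance inference

Literal coverage cannot hold nontrivially for every derivation, since a developer may read a model and then discard all it contributed. We therefore measure how much the unreported sources contribute.

Write $\mathbb E_G$ for averaging a function over $z_G\sim\bigotimes_{i\in G}\nu_i$, with its other arguments fixed. A *recipe* $q$ with $k\ge1$ slots assigns to each tuple $s\in[M]^k$ a conditional density $q_s(y\mid z)$ that depends only on the seeds of the candidates in $s$. The target *follows* $(q,s)$ if $Z\sim\nu$, $Y\sim q_s(\cdot\mid Z)$, and $\mathcal M^*$ is the set of entries of $s$. A recipe may contain any number of fine-tuning, merging, distillation and obfuscation steps.

**Definition 2.1 (Hidden information).** *Let $q_{s,A}=\mathbb E_{[M]\setminus A}\,q_s$. The information hidden from a reported set $A$ is*

$$\imath(A)=\log\frac{q_s(Y\mid Z)}{q_{s,A}(Y\mid Z)}.\tag{1}$$

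The denominator is the likelihood of the target when the unreported sources receive fresh seeds and the derivation is run again. Thus $\imath(\mathcal M^*)=0$. For fixed $A\subseteq\mathcal M^*$, the mean of $\imath(A)$ is the conditional mutual information $I(Y;Z_{\mathcal M^*\setminus A}\mid Z_A)$.

The auditor knows neither $q$, $k$ nor $s$. It holds a countable *catalogue* of recipes with description lengths $\ell(q)$ satisfying $\sum_qe^{-\ell(q)}\le1$. One example is the catalogue of all time-bounded randomized programs under a prefix code. Our goal is a set $\hat{\mathcal M}$ that avoids false inclusions under every derivation, catalogued or not, and makes $\imath(\hat{\mathcal M})$ as small as possible.

## 3 Methodology

We define group tests (Section 3.1), construct SPS from an arbitrary library of them (Section 3.2), and choose a library that yields coverage (Section 3.3). Proofs are in Appendix B and pseudocode is in Appendix C.

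### 3.1 Tests for groups of candidates

**Definition 3.1 (Test library).** *A test $\tau$ consists of a group $G_\tau\subseteq[M]$ and, for each $A\subseteq[M]$, a function $e_{\tau,A}(y,z_{A\cup G_\tau})\ge0$ satisfying*

$$\mathbb E_{G_\tau\setminus A}\,e_{\tau,A}\le1\quad\text{everywhere}.\tag{2}$$

*A library is a countable collection of tests with weights $\pi_\tau>0$ and $\sum_\tau\pi_\tau\le1$.*

Here $e_{\tau,A}$ is an e-value (Vovk & Wang, 2021). It measures the evidence against the rest of the group once $A$ has been reported. Any fingerprint score gives a test. Compute its randomization p-value $p$ by resampling the seeds in $G_\tau\setminus A$, and use $\mathbf 1\{p\le u\}/u$ for a fixed $u\in(0,1)$.

### 3.2 Provenance set construction

A *state* is a pair $(A,F)$, where $A\subseteq[M]$ and $F$ is a nonnegative function of $(y,z_A)$. Starting from $(\emptyset,1)$, we allow two kinds of moves.

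| Move | New state | Factor |
|---|---|---|
| Include the group of a test $\tau$ | $(A\cup G_\tau,\ F\,e_{\tau,A})$ | $\pi_\tau/3$ |
| Release a candidate $i\in A$ | $(A\setminus\{i\},\ \mathbb E_iF)$ | $1/(3\lvert A\rvert)$ |

A *history* $h$ is a finite, possibly empty, sequence of moves. Let $(A_h,F_h)$ be its final state and $p(h)$ the product of its factors. Its weight is

$$w(h)=p(h)\,\varphi(|A_h|)\,F_h(Y,Z),\qquad\varphi(a)=\frac{(\alpha/3)^a}{a!}.\tag{3}$$

The weights have a finite positive sum (Appendix B.1). **SPS draws one history $h$ with probability proportional to $w(h)$ and reports $\hat{\mathcal M}=A_h$.**

**Theorem 3.1 (Control of false inclusions).** *Under Assumption 2.1, for every library,*

$$\mathbb E\,|\hat{\mathcal M}\setminus\mathcal M^*|\le\alpha.$$

*In particular, $\Pr(\hat{\mathcal M}\subseteq\mathcal M^*)\ge1-\alpha$.*

**Theorem 3.2 (No residual evidence).** *For every value of $(Y,Z)$, with probability at least $1-\beta$ over the draw of the history, all tests simultaneously satisfy*

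$$e_{\tau,\hat{\mathcal M}}(Y,Z)\le\frac{3}{\beta\pi_\tau}\left(\frac{3\,|\hat{\mathcal M}\cup G_\tau|}{\alpha}\right)^{|G_\tau\setminus\hat{\mathcal M}|}.\tag{4}$$

The factor $1/\pi_\tau$ is the usual price of searching over tests. The last factor is the price of naming individuals. Once a group's evidence exceeds this threshold, SPS names one of its members, even if no member shows any evidence alone.

### 3.3 Coverage of the sources

From now on we use the *standard library* of the catalogue, with the convention $0/0=1$ for likelihood ratios. It has three families, each of total weight at most $1/3$. The first has one test for each $(q,s)$. Its group is the set of entries of $s$, its e-value is $q_s/q_{s,A}$, and its weight is $e^{-\ell(q)}M^{-k}/3$. The other families are defined below and in Section 4.2.

**Theorem 3.3 (Sufficiency).** *Suppose the target follows a catalogued recipe $q$ with $k$ slots. With probability at least $1-\alpha-\beta$,*

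$$\hat{\mathcal M}\subseteq\mathcal M^*\qquad\text{and}\qquad\imath(\hat{\mathcal M})\le\ell(q)+k\log\frac{3kM}{\alpha}+\log\frac9\beta.\tag{5}$$

The bound does not depend on how much of the target is observed. As the audit grows, the information hidden per query tends to zero.

An actual training run may have no short description. For independent prompts, a short *approximation* to the relation between the sources and the target's responses is enough. Suppose that $(Y,Z)$ consists of $N$ independent copies of $(y,\zeta)$. Here $\zeta$ has independent coordinates, one per candidate, and $y\sim\kappa(\cdot\mid\zeta)$ is finite-valued. The kernel $\kappa$ is arbitrary, except that it depends only on $\zeta_{\mathcal M^*}$. Define

$$\operatorname{Inf}(G)=\frac12\,\mathbb E\sum_y\left(\sqrt{\kappa(y\mid\zeta)}-\sqrt{\kappa(y\mid\zeta^G)}\right)^2,$$

where $\zeta^G$ resamples the coordinates in $G$. This *influence* is the squared Hellinger distance by which retraining $G$ moves a response. It is nondecreasing in $G$.

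The second family of tests covers the catalogued recipes that apply a kernel $\kappa'_s$ independently to each prompt. Groups and weights are as before. With $\kappa'_{s,A}=\mathbb E_{[M]\setminus A}\kappa'_s$, the e-value is

$$\prod_{t=1}^N\frac12\left(1+\frac{\kappa'_s(y_t\mid\zeta_t)}{\kappa'_{s,A}(y_t\mid\zeta_t)}\right).\tag{6}$$

**Theorem 3.4 (Coverage of influential sources).** *Fix any such recipe $\kappa'$ with $k$ slots and any tuple $s$ of sources. Let $\varepsilon=\frac12\mathbb E\sum_y(\sqrt\kappa-\sqrt{\kappa'_s})^2$. With probability at least $1-\alpha-2\beta$, we have $\hat{\mathcal M}\subseteq\mathcal M^*$ and*

$$\operatorname{Inf}(\mathcal M^*\setminus\hat{\mathcal M})\le84\,\varepsilon+\frac8N\left(\ell(\kappa')+k\log\frac{6|\mathcal M^*|M}{\alpha}+\log\frac9{\beta^2}\right).\tag{7}$$

*On this event, $\hat{\mathcal M}$ contains every source whose influence exceeds the right-hand side. If all sources do, then $\hat{\mathcal M}=\mathcal M^*$.*

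SPS does not need to know which approximation is best.

## 4 Optimality

We show that the bound (5) is sharp (Section 4.1), and then determine when literal coverage is possible (Section 4.2). Call a pool *homogeneous* if all $\nu_i$ coincide and its recipes have the form $q_s(y\mid z)=q(y\mid z_{s_1},\dots,z_{s_k})$.

### 4.1 How much a developer can hide

**Theorem 4.1 (Matching lower bound).** *Let $k\to\infty$ and $M/k\to\infty$. Let $\alpha$ and the integer $L\ge1$ vary arbitrarily with $k$. There is a homogeneous pool with $L$ recipes of $k$ slots for which the following holds. Suppose a possibly randomized procedure $\tilde{\mathcal M}$ satisfies $\Pr(\tilde{\mathcal M}\subseteq\mathcal M^*)\ge1-\alpha$ for all these recipes and all tuples. Then, for some recipe and tuple, with probability at least $1-\alpha-o(1)$,*

$$\imath(\tilde{\mathcal M})\ge\log L+(1-o(1))\,k\log\frac{kM}{\alpha}.\tag{8}$$

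*The $o(1)$ terms do not depend on the procedure.*

Give these recipes length $\ell=\log L$, and take $\beta=1/k$ in Theorem 3.3. The upper and lower bounds then agree at

$$\ell+(1+o(1))\,k\log(kM/\alpha).$$

Of this amount, $\ell$ pays for the unknown recipe and $k\log M$ for locating its inputs. The remaining $k\log(k/\alpha)$ pays for being confident about all accusations at once.

### 4.2 When all sources can be covered

Consider a homogeneous pool and tuples with distinct entries. Let $\bar q$ be the average of $q$ over permutations of its slots. For $|A|\le k$, let $\bar q_A$ be obtained by inserting the seeds of $A$ and averaging over the remaining slots. Define the *provenance strength*

$$J=\min_{\emptyset\ne G\subseteq\mathcal M^*}\frac1{|G|}\log\frac{\bar q_{\mathcal M^*}(Y\mid Z)}{\bar q_{\mathcal M^*\setminus G}(Y\mid Z)}.$$

Its law depends on neither $M$ nor the tuple.

The third family of the standard library has one test for each $q$ and each nonempty $G$, with weight $e^{-\ell(q)}(2M)^{-|G|}/3$. Its e-value is $\bar q_{A\cup G}/\bar q_A$ if $|A\cup G|\le k$, and $1$ otherwise. The weights are admissible because $\sum_{G\neq\emptyset}(2M)^{-|G|}\le\sqrt e-1<1$.

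**Theorem 4.2 (Threshold for coverage).** *Let $q$ be any catalogued recipe with $k$ slots.*

*(a) For every tuple, SPS satisfies*

$$\Pr(\hat{\mathcal M}=\mathcal M^*)\ge\Pr\left(J>\log M+\ell(q)+\log\frac{54k}{\alpha\beta}\right)-\alpha-\beta.$$

*(b) Let $\tilde{\mathcal M}$ be any procedure that returns at most $m$ candidates, where $k\le m\le M$. Even if it knows $q$, for some tuple*

$$\Pr(\mathcal M^*\subseteq\tilde{\mathcal M})\le\Pr\left(J>\log M-\log\frac{km}{\beta}\right)+2\beta.$$

When $k$, $m$, $e^{\ell(q)}$, $1/\alpha$ and $1/\beta$ are $M^{o(1)}$, both thresholds are $(1+o(1))\log M$. In this regime, $J>\log M$ replaces separability by a condition that is necessary and sufficient to first order. For a known recipe and known $k$, such a threshold for exact recovery is due to Scarlett & Cevher (2017), and part (b) adapts their converse to lists. Part (a) shows that SPS reaches it without that knowledge, while retaining Theorems 3.1–3.3 below the threshold.

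## 5 Discussion

**Why the best explanation is not enough.** Suppose $Y$ reveals the seeds of $k$ sources. Let a non-source $i$ have a seed that is uniform on their nonempty subsets. For each such subset $B$, take the normalized indicator that $Z_B$ agrees with $Y$ and $Z_i=B$. Exactly one of these tests fires, and averaging over $Z_i$ divides its e-value by $2^k-1$. The non-source thus always appears essential to the winning test. SPS avoids this error because the tests that did not fire also receive weight once $i$ is released.

**Siblings, depth and joint dependence.** A sibling may be closer to the target than any source, but its own seed is independent of the target, so Theorem 3.1 protects it. Lineage depth does not appear in our bounds. For joint dependence, let each response be the parity of one uniform bit from each of $k\ge2$ sources, flipped with probability $1/4$. Every pairwise score then has the same law for sources and non-sources. Every source nevertheless has constant influence, so Theorem 3.4 gives exact recovery from $O(\ell+k\log(M/\alpha))$ prompts at fixed $\beta$.

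**Computation.** An efficient method with the full guarantee would therefore learn sparse parities with noise, for which no algorithm polynomial in $M$ and $k$ is known. For groups of bounded size, decoy seeds give an efficient variant.

**Proposition 5.1 (Bounded groups).** *Let Assumption 2.1 hold, and let the library have $T$ tests with $|G_\tau|\le r$. Suppose $e_{\tau,A}$ depends only on $y$, $z_{G_\tau}$ and $A\cap G_\tau$. Given $K\ge|\mathcal M^*|$, put $n=\lceil r(K+1)/\alpha\rceil$. With at most $T(2n)^r$ test evaluations, one can compute $\tilde{\mathcal M}$ such that $\mathbb E|\tilde{\mathcal M}\setminus\mathcal M^*|\le\alpha$ and $e_{\tau,\tilde{\mathcal M}}\le(2n)^{|G_\tau|}/\pi_\tau$ for all $\tau$.*

## 6 Conclusion

A provenance set can avoid false inclusions under every derivation while accounting for all but $\ell+k\log(3kM/\alpha)+O(1)$ nats of what the target inherited. To first order, no auditor can guarantee more.

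**Limitations and further work.** Our results are theoretical, and the general sampler is not efficient. They require recorded seeds, a model of the candidates, or exchangeable pairs. Sufficiency concerns what is specific to a source, so it does not bound generic ability that any retrained copy would pass on equally well. It remains open to attain the sharp bound efficiently for natural classes of merging and distillation recipes.

## A Related Work

**Model provenance.** The set-valued problem and its test-and-exclusion treatment come from Qiu et al. (2026). Using training randomness to obtain exact tests of one suspected source is due to Zhu et al. (2025) and Kuditipudi et al. (2025). J. Li (2026) determines detection costs for several watermarked teachers when the student selects among their laws independently of the keys. X. Li et al. (2026) give one-shot limits for attributing a text to one user. S. Li et al. (2026) study derivation direction within families, leaving recovery of all merge contributors outside their scope. To our knowledge, no earlier result bounds what all unreported sources can contribute under a general derivation.

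**Traitor tracing and support recovery.** Fingerprinting codes usually promise to catch one colluder (Tardos, 2008; Amiri & Tardos, 2009). The closest predecessor of our guarantee is Moulin (2008). His penalized mutual-information decoder handles unknown coalitions and channels, and he also studies catching all colluders. That analysis concerns designed codes and large-blocklength exponents. Furon et al. (2012) use posterior sampling for decoding. Scarlett & Cevher (2017) characterize support recovery through conditional information densities, given the observation model and support size. Our guarantees concern one arbitrary observation, and the bound on what remains unreported is sharp as $k$ grows.

**Multiple testing.** Assumption 2.1 is a model-X assumption, and the swap construction follows the knockoff idea (Candès et al., 2018). Grünwald et al. (2024) study e-values in this setting. Closed testing (Marcus et al., 1976) may reject a group without rejecting any member. Theorems 3.1 and 3.2 give an explicit price for avoiding this when the seeds are independent. Our use of description lengths follows Barron & Cover (1991). The averaging in (6) is a standard device in robust Hellinger testing (see Baraud et al., 2017), and Proposition 5.1 builds on pseudovariables (Wu et al., 2007).

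## B Proofs

### B.1 SPS is well defined

By induction on the moves, $F_h$ depends only on $(y,z_{A_h})$ and satisfies $\mathbb E_{[M]}F_h\le1$. A release preserves this average. An inclusion cannot increase it, by (2), because $F_h$ does not depend on $z_{G_\tau\setminus A_h}$. Hence

$$\nu(z)F_h(y,z)\le1\quad\text{for all }y,z.\tag{9}$$

The factors of the moves available at any state sum to at most $2/3$, so $\sum_hp(h)\le3$. Also $\varphi\le1$, and the empty history has weight $1$. Therefore $W=\sum_hw(h)$ lies in $[1,3/\nu(Z)]$.

### B.2 Proof of Theorem 3.1

*Proof.* Fix $i\notin\mathcal M^*$ and condition on $(Y,Z_{-i})$. By Assumption 2.1, the conditional expectation of a function of the data is $\mathbb E_i$.

For $h$ with $i\in A_h$, let $h^{-i}$ be $h$ followed by the release of $i$. Put $a=|A_h|$. Since $\varphi(a-1)=3a\varphi(a)/\alpha$,

$$w(h^{-i})=\frac{p(h)}{3a}\,\varphi(a-1)\,\mathbb E_iF_h=\frac1\alpha\,\mathbb E_iw(h).\tag{10}$$

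The map $h\mapsto h^{-i}$ is a bijection from the histories with $i\in A_h$ onto those whose last move releases $i$.

Let $U$, $V$ and $D$ be the total weights of the histories with $i\in A_h$, with $i\notin A_h$, and with last move releasing $i$, respectively. Neither $V$ nor $D$ depends on $Z_i$. Moreover $V\ge1$, and (10) gives $\mathbb E_iU=\alpha D$.

Let $R_i$ be the event that the last move of the sampled history releases $i$. The function $u\mapsto u/(u+V)$ is concave, and $u\mapsto D/(u+V)$ is convex. Two applications of Jensen's inequality give

$$\Pr(i\in\hat{\mathcal M}\mid Y,Z_{-i})=\mathbb E_i\frac U{U+V}\le\frac{\alpha D}{\alpha D+V}\le\alpha\,\mathbb E_i\frac D{U+V}=\alpha\Pr(R_i\mid Y,Z_{-i}).$$

Take expectations and sum over $i\notin\mathcal M^*$. The events $R_i$ are disjoint, so the sum is at most $\alpha$. □

### B.3 Proof of Theorem 3.2

*Proof.* Let $h\tau$ be $h$ followed by the inclusion move of $\tau$. The map $(h,\tau)\mapsto h\tau$ is injective, so $\sum_{h,\tau}w(h\tau)\le W$. For the sampled history, $\sum_\tau w(h\tau)/w(h)$ therefore has expectation at most $1$. By Markov's inequality, this sum is at most $1/\beta$ with probability at least $1-\beta$.

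On that event, fix $\tau$ and put $a=|A_h|$ and $b=|A_h\cup G_\tau|$. Then

$$\frac1\beta\ge\frac{w(h\tau)}{w(h)}=\frac{\pi_\tau}3\,\frac{\varphi(b)}{\varphi(a)}\,e_{\tau,A_h}.$$

Since $\varphi(a)/\varphi(b)=(3/\alpha)^{b-a}\,b!/a!\le(3b/\alpha)^{b-a}$, inequality (4) follows. □

### B.4 Proof of Theorem 3.3

*Proof.* With probability at least $1-\alpha-\beta$, both $\hat{\mathcal M}\subseteq\mathcal M^*$ and (4) hold. Apply (4) to the first-family test of the true $(q,s)$. Its group is $\mathcal M^*$, and its e-value at $\hat{\mathcal M}$ is $\exp\imath(\hat{\mathcal M})$. Since $|\mathcal M^*|\le k$,

$$\exp\imath(\hat{\mathcal M})\le\frac{9e^{\ell(q)}M^k}{\beta}\left(\frac{3k}\alpha\right)^k.\qquad\square$$

### B.5 Proof of Theorem 3.4

*Proof.* Write $\int$ for $\mathbb E_\zeta\sum_y$ and $\|\cdot\|$ for the associated $L^2$ norm. Fix $A\subseteq\mathcal M^*$, and abbreviate $p=\kappa'_s$ and $p_A=\kappa'_{s,A}$. Define

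$$\psi=\frac{p-p_A}{p+p_A},\qquad\Delta_A=\frac12\int(p+p_A)\psi^2,$$

with $\psi=0$ where $p+p_A=0$. Then $|\psi|\le1$, and the reciprocal of each factor of (6) is $1-\psi(y_t,\zeta_t)$. Using $\int p=\int p_A=1$ and $(\sqrt p+\sqrt{p_A})^2\ge p+p_A$, we obtain

$$\int p\psi=\Delta_A,\qquad\int p\psi^2\le2\Delta_A,\qquad\|\sqrt p-\sqrt{p_A}\|^2\le2\Delta_A.$$

Write $\sqrt\kappa=\sqrt p+\xi$, so that $\|\xi\|^2=2\varepsilon$. By Cauchy–Schwarz,

$$\int\kappa\psi=\Delta_A+2\int\sqrt p\,\xi\psi+\int\xi^2\psi\ge\Delta_A-4\sqrt{\Delta_A\varepsilon}-2\varepsilon\ge\frac{\Delta_A}2-10\varepsilon.$$

Let $e_A$ denote (6). Independence of the prompts gives $\mathbb E[1/e_A]\le\exp\{-N(\Delta_A/2-10\varepsilon)\}$. Both $e_A$ and $\Delta_A$ depend on $A$ only through its intersection with the entries of $s$. Apply Markov's inequality and a union bound over these at most $2^k$ intersections. With probability at least $1-\beta$,

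$$N(\Delta_A/2-10\varepsilon)\le\log e_A+\log(2^k/\beta)\quad\text{for all }A\subseteq\mathcal M^*.$$

Intersect this event with the event that $\hat{\mathcal M}\subseteq\mathcal M^*$ and (4) holds. For $A=\hat{\mathcal M}$, inequality (4) gives

$$\log e_A\le\ell(\kappa')+k\log\frac{3|\mathcal M^*|M}{\alpha}+\log\frac9\beta.$$

Hence $\Delta_A\le20\varepsilon+2\Lambda/N$, where $\Lambda$ is the expression in parentheses in (7).

Finally, $\operatorname{Inf}(G)=\|\sqrt\kappa-\mathbb E_G\sqrt\kappa\|^2$. This is the squared distance from $\sqrt\kappa$ to the functions that do not depend on $\zeta_G$, which also proves monotonicity in $G$. For $G=\mathcal M^*\setminus A$, one such function is $\sqrt{p_A}$. Therefore

$$\operatorname{Inf}(G)\le\left(\sqrt{2\varepsilon}+\sqrt{2\Delta_A}\right)^2\le4\varepsilon+4\Delta_A\le84\varepsilon+8\Lambda/N.$$

The remaining claims follow from monotonicity. □

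### B.6 Proof of Theorem 4.1

We use one consequence of the negative association of occupancy numbers (Dubhashi & Ranjan, 1998). Suppose balls are placed in bins independently, possibly with different laws. Then the probability that all bins of a given set are occupied is at most the product of their individual occupation probabilities.

*Proof.* **Construction.** Put $\delta=1/\log k$ and $H=\lfloor\delta^3kM/\alpha\rfloor$. For large $k$, we have $H\ge M\ge2k$. Let $Z_i=(Z_{i0},\dots,Z_{ik})$ have independent coordinates, with $Z_{i0}$ uniform on $\mathbb Z_L$ and the others uniform on $[H]$.

Recipe $c\in\mathbb Z_L$ outputs $Y_0=c+\sum_jZ_{s_j,0}$ modulo $L$. Independently for each $j\in[k]$, it outputs $Y_j=Z_{s_j,j}$ with probability $1-\delta$, and a fresh uniform element of $[H]$ otherwise.

Draw $c$ and $s\in[M]^k$ uniformly and independently. It suffices to prove the probability bound under this mixture.

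**Posterior of the sources.** Let $\mathcal D$ consist of $Y$, $Z$ and the procedure's coins. Because $c$ is uniform, $Y_0$ is independent of $(s,Z,Y_1,\dots,Y_k)$. Given $\mathcal D$, the $s_j$ are therefore independent, with

$$\Pr(s_j=i\mid\mathcal D)\propto u_{ij}:=(1-\delta)H\,\mathbf 1\{Z_{ij}=Y_j\}+\delta\in[\delta,H].$$

Say that $i$ *matches* $j$ if $Z_{ij}=Y_j$. If $i$ does not match $j$, then $\Pr(s_j=i\mid\mathcal D)\le1/M$. In every case,

$$\Pr(s_j\ne i\mid\mathcal D)\ge\frac{\delta(M-1)}{H+\delta(M-1)}\ge\frac{\delta M}{4H}.$$

Call $i$ *single* if it matches exactly one slot. A single candidate satisfies

$$\Pr(i\notin\mathcal M^*\mid\mathcal D)\ge\frac{\delta M}{4H}\left(1-\frac1M\right)^{k-1}\ge\frac{\delta M}{8H}.$$

**Few single candidates can be reported.** Let $E$ be the event that $\tilde{\mathcal M}$ contains at least $\delta k$ single candidates. It is determined by $\mathcal D$. On $E$, the occupancy inequality gives

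$$\Pr(\tilde{\mathcal M}\subseteq\mathcal M^*\mid\mathcal D)\le e^{-x},\qquad x=\frac{\delta^2kM}{8H}\ge\frac\alpha{8\delta}.$$

On $E$, this conditional probability is thus at most $1/(e^x-1)\le1/x$ times that of the complementary event. Since $\Pr(\tilde{\mathcal M}\not\subseteq\mathcal M^*)\le\alpha$,

$$\Pr\left(E\cap\{\tilde{\mathcal M}\subseteq\mathcal M^*\}\right)\le\alpha/x\le8\delta.$$

Hence $\Pr(E)\le\alpha+8\delta$.

**The unreported sources are informative.** Call slot $j$ *good* if $s_j$ matches $j$, occupies no other slot, and matches no other slot. A slot fails to be good with probability at most $\eta=\delta+k/M+k/H=o(1)$. By Markov's inequality, at least $(1-\sqrt\eta)k$ slots are good with probability at least $1-\sqrt\eta$.

Good slots hold distinct single candidates. So with probability at least $1-\alpha-8\delta-\sqrt\eta$, at least $(1-\sqrt\eta-\delta)k$ good slots hold unreported candidates. We work on this event.

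The likelihood is the indicator of the equation for $Y_0$, multiplied by $\prod_j(u_{s_j,j}/H)$. These factors involve disjoint seed coordinates. Averaging over the unreported seeds replaces each unreported slot's factor by $1/H$. It replaces the indicator by $1/L$, because some unreported candidate occupies exactly one slot. Therefore

$$\imath(\tilde{\mathcal M})=\log L+\sum_{j:\,s_j\notin\tilde{\mathcal M}}\log u_{s_j,j}\ge\log L+(1-\sqrt\eta-\delta)\,k\log((1-\delta)H)-k\log\frac1\delta.$$

Now $\log(1/\delta)=\log\log k$ and $\log H=\log(kM/\alpha)-3\log\log k-o(1)$. This proves (8). □

### B.7 Proof of Theorem 4.2

*Proof.* (a) Work on the event that $\hat{\mathcal M}\subseteq\mathcal M^*$ and (4) holds. Suppose $G=\mathcal M^*\setminus\hat{\mathcal M}$ has size $g\ge1$. The third-family test of $(q,G)$ gives

$$gJ\le\log\frac{\bar q_{\mathcal M^*}}{\bar q_{\hat{\mathcal M}}}\le\ell(q)+\log\frac9\beta+g\log\frac{6kM}\alpha.$$

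Hence $J\le\log M+\ell(q)+\log(54k/(\alpha\beta))$. If $J$ is larger, $G$ must be empty.

(b) Draw $s$ uniformly among tuples with distinct entries. The law of $(\mathcal M^*,Y,Z)$ is unchanged if $Y$ is drawn from $\bar q$, so assume that it is. Put $x=\beta M/(km)$. For a nonempty set of slots $I\subseteq[k]$, let

$$B_I=\{\bar q_{\mathcal M^*}\le x^{|I|}\,\bar q_{\mathcal M^*\setminus s_I}\}.$$

The union of these events is $\{J\le\log x\}$.

Let $P_I$ be the law under which $Y$ is instead drawn from $\bar q_{\mathcal M^*\setminus s_I}$. Under $P_I$, condition on the data, the procedure's coins and the other slots. Then $s_I$ is a uniform sample without replacement from the remaining candidates. If $\tilde{\mathcal M}$ contains the candidates in the other slots, it contains at most a fraction $m/M$ of the remaining ones. Thus $P_I(\mathcal M^*\subseteq\tilde{\mathcal M})\le(m/M)^{|I|}$.

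On $B_I$, the true density is at most $x^{|I|}$ times that of $P_I$. Summing over $I$ gives

$$\Pr(\mathcal M^*\subseteq\tilde{\mathcal M},\ J\le\log x)\le\sum_{I\ne\emptyset}\left(\frac{xm}M\right)^{|I|}=\left(1+\frac\beta k\right)^k-1\le2\beta.$$

Some tuple has coverage at most the average, which proves the claim. □

### B.8 Proof of Proposition 5.1

*Proof.* For each candidate $i$, draw $n-1$ independent decoys from $\nu_i$ and shuffle them with $Z_i$, giving $n$ *copies*. An *instance* consists of a test $\tau$, a proper subset $C\subsetneq G_\tau$, and a choice of one copy for each member of $G_\tau$. It *fires* if $e_{\tau,C}$, evaluated on those copies, exceeds $(2n)^{|G_\tau|}/\pi_\tau$. Each test has at most $(2n)^{|G_\tau|}$ instances.

Start with no copy marked. Repeatedly take the first firing instance, in a fixed order, whose copies in $C$ are marked and whose other copies are unmarked. Mark those other copies. When no such instance remains, report the candidates whose true seeds are marked.

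The evidence bound follows by considering the instance made of true seeds with $C=G_\tau\cap\tilde{\mathcal M}$. If $G_\tau\subseteq\tilde{\mathcal M}$, it follows directly from (2).

Call an instance *null* if none of its copies outside $C$ is the true seed of a source. Condition on the shuffles. By Assumption 2.1, (2) and Markov's inequality, the expected number of firing null instances is at most $\sum_\tau\pi_\tau\le1$. No instance is used twice, and at most $K$ steps use a non-null instance. The expected number of marked copies is therefore at most $r(K+1)$.

For a non-source, the position of its true seed is uniform and independent of $Y$ and the shuffled array, which together determine the marks. Hence $\mathbb E|\tilde{\mathcal M}\setminus\mathcal M^*|\le r(K+1)/n\le\alpha$. □

## C SPS Pseudocode

**Algorithm 1** Sufficient provenance set

**Input:** observations $(Y,Z)$, seed law $\nu$, a weighted library, and level $\alpha$.

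1. Set $(A,F)\leftarrow(\emptyset,1)$.
2. Choose one of the following three actions uniformly.
   - **Include.** Draw $\tau$ with probability $\pi_\tau$, returning to step 1 with the leftover probability. Set $(A,F)\leftarrow(A\cup G_\tau,Fe_{\tau,A})$ and repeat step 2.
   - **Release.** If $A$ is empty, return to step 1. Otherwise draw $i$ uniformly from $A$, set $(A,F)\leftarrow(A\setminus\{i\},\mathbb E_iF)$ and repeat step 2.
   - **Stop.** Go to step 3.
3. With probability $\nu(Z)\,\varphi(|A|)\,F(Y,Z)$, output $A$. Otherwise return to step 1.

By (9), the number in step 3 is at most $1$. Each attempt proposes $h$ with probability $p(h)/3$, so it outputs $h$ with probability $\nu(Z)w(h)/3$. The algorithm therefore stops almost surely and samples exactly from the law in Section 3.2.
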